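# The Florian–Chen Convergence Theorem for O-D Matrix Adjustment: A Counterexample and a Short Proof of a Corrected Version

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The main theorem of Florian and Chen (1992) asserts that their coordinate descent method for adjusting an origin-destination (O-D) matrix either stops at a point satisfying their optimality conditions or converges to a local minimum. Both assertions fail on a network with two links, so the theorem cannot be proved as stated. We give a short proof of a corrected version. It assumes that, at the terminal point or at a cluster point, the used paths have the least total count residual among the shortest paths. For infinite runs it also assumes that each step is at least a fixed fraction of the largest admissible step, that the objective values converge, and that the displacements tend to zero. At an interior fixed point, the residual condition is necessary and sufficient for local optimality under all cost functions that give the same link costs at that point.

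**Keywords:** O-D matrix adjustment, bilevel programming, convergence, counterexample.

## 1 Introduction

In the matrix adjustment problem (MAP), one seeks a demand matrix that is close to a prior matrix and whose equilibrium flows are close to observed counts. Spiess (1990) computes a search direction by holding the path proportions fixed. Florian and Chen (1992), cited below as FC, alternate a step of this kind with an equilibrium assignment. Their main result, FC Theorem 4, makes two assertions:

* **(A)** If the method stops, the last iterate satisfies the optimality conditions FC (35)–(41).
* **(B)** If it does not stop, the iterates converge to a local minimum.

All references to FC are to the 1992 report.

Later work gives reason to doubt (B). Yang (1995) distinguishes alternating estimation and assignment from methods based on sensitivity analysis. The closest work to ours is that of Zhang and Maher (1998), who point out that alternation leads to *mutually consistent* solutions rather than bilevel solutions. Maher, Zhang and Van Vliet (2001) develop this distinction for stochastic equilibria, and Cascetta and Postorino (2001) study fixed point formulations directly. Li, Chen and Jin (2026) observe numerically that fits computed with frozen routes are not stationary for the equilibrium objective. The general obstruction is therefore known.

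The purpose of this paper is to determine what remains of FC Theorem 4 and to prove it simply. **We do not prove the theorem at its stated strength, because (A) and (B) are false.** Our counterexample applies to every admissible choice of steps. The corrected theorem requires a condition on the count residuals and, for infinite runs, conditions on the steps and objective values. Its proof rests on the expansion of a square. It uses no result of FC, no marginal function, no constraint qualification and no sensitivity theory.

Several of the ideas are borrowed. At a fixed point, our residual condition is a network form of strong stationarity (Scheel and Scholtes, 2000). The sufficiency of such conditions under convexity is known for general programs with equilibrium constraints (Ye, 2005). The step estimate is the usual one for the method of Frank and Wolfe (1956), and the convergence proof ends with the standard capture argument (Bertsekas, 1999).

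Section 2 analyzes the MAP and its local minima. Section 3 describes the method and proves the corrected theorem. Section 4 gives the counterexamples, and Section 5 concludes.

## 2 Analysis of the MAP

Consider a finite network with link set $A$ and O-D pairs $i\in I$. Let $K_i$ be the nonempty set of simple paths of pair $i$, and let $\delta_k\in\mathbf R^A$ be the incidence vector of path $k$. For a link vector $y$, write $y[k]=\delta_k\cdot y$. Norms are Euclidean. The assumptions are those of FC:

1. The demand $g$ lies in the box $B=\{g: 0\le g\le g^{max}\}$.
2. The link cost $s$ is continuous, strictly monotone and symmetric on $\mathbf R^A_+$. Thus $s=\nabla f$ with $f$ strictly convex. For separable costs, $f(v)=\sum_a\int_0^{v_a}s_a(x)\,dx$.

A vector $p$ of *path proportions* consists of a probability vector on each $K_i$. Path $k$ is *used* if $p_k>0$. The link flow is
$$V(g,p)=\sum_{i\in I}g_i\sum_{k\in K_i}p_k\delta_k ,$$
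and $\Omega(g)$ is the set of these flows as $p$ varies.

We call $(g,p)$ an *equilibrium pair* if $g\in B$ and every used path is shortest for its O-D pair under the costs $s(V(g,p))$. When $g_i=0$, this is a convention for proportions that would otherwise be undefined.

We use one classical fact: a flow minimizes $f$ on $\Omega(g)$ if and only if it equals $V(g,p)$ for an equilibrium pair (Beckmann, McGuire and Winsten, 1956; Smith, 1979). By compactness and strict convexity there is exactly one such flow, denoted $v(g)$. Let $u_i(g)$ be the corresponding shortest path length for pair $i$.

Given a prior matrix $\hat g$ and counts $\hat v_a$ on the links $a\in\hat A$, put
$$F(g,p)=\tfrac12\|g-\hat g\|^2+\tfrac12\sum_{a\in\hat A}(V_a(g,p)-\hat v_a)^2 .$$
Define the *residual* $r(g)$ by $r_a(g)=v_a(g)-\hat v_a$ for $a\in\hat A$ and $r_a(g)=0$ otherwise. The MAP is
$$\min_{g\in B}\ \Phi(g)=\tfrac12\|g-\hat g\|^2+\tfrac12\|r(g)\|^2. \tag{1}$$
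At an equilibrium pair, $F(g,p)=\Phi(g)$.

**Lemma 1** *The set $E$ of equilibrium pairs is compact, and $v$, $u$, $r$ and $\Phi$ are continuous. Each $g^*\in B$ has a neighborhood in which every path that is shortest at $g$ is also shortest at $g^*$.*

**Proof.** Within the compact set of all pairs $(g,p)$, the set $E$ is defined by the closed conditions
$$p_k\,(\delta_k-\delta_j)\cdot s(V(g,p))\le0,\qquad j,k\in K_i,\ i\in I.$$
The graph of $v$ is a continuous image of $E$, so it is compact. Hence $v$ is continuous, and so are $u$, $r$ and $\Phi$. Finally, the finitely many strict inequalities between path lengths at $g^*$ persist near $g^*$. □

In particular, (1) has a solution, which is FC Theorem 1 for this objective. The next standard fact replaces FC Theorem 2 and is not needed later.

**Proposition 1** *The marginal function $Z(g)=f(v(g))$ is continuously differentiable on $B$, with $\nabla Z=u$, and $u$ is monotone.*

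**Proof.** We have $s(v(g))\cdot v(g')\ge u(g)\cdot g'$, with equality when $g'=g$. Convexity of $f$ therefore gives $Z(g')-Z(g)\ge u(g)\cdot(g'-g)$. Exchanging $g$ and $g'$, we obtain
$$0\le Z(g')-Z(g)-u(g)\cdot(g'-g)\le (u(g')-u(g))\cdot(g'-g).$$
This proves monotonicity, and the right side is $o(\|g'-g\|)$ by Lemma 1. □

Formula FC (14) adds the mean path cost to the shortest path length, and so counts $u$ twice.

We now turn to optimality. At an equilibrium pair, the gradient $w$ of $F(\cdot,p)$ and the associated *gap* $\gamma$ are
$$w_i=g_i-\hat g_i+\sum_{k\in K_i}p_k\,r[k],\qquad \gamma=\max_{x\in B}\,w\cdot(g-x)\ge0 . \tag{2}$$
Both are continuous on $E$. We call the pair a *fixed point* if $\gamma=0$. The hypothesis missing from FC Theorem 4 is the following *residual condition*:

> **(R)** If $k$ is a used path and $j$ is a shortest path of the same O-D pair, then $r[k]\le r[j]$.

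It holds, for example, when shortest paths are unique or the counts are fitted exactly.

To state the conditions FC (35)–(41), write $s=s(v(g))$ and
$$G=\sum_i g_i,\qquad c=r+\alpha s,\qquad b_i=g_i-\hat g_i-\alpha u_i+\sum_{k\in K_i}c[k].$$
The conditions ask for $\alpha\in\mathbf R$ and $u,\eta,\xi,\phi\in\mathbf R^I$ such that, for all $i\in I$ and $k\in K_i$,
$$p_k(s[k]-u_i)=0,\qquad s[k]\ge u_i, \tag{3}$$
$$p_k(Gc[k]-\eta_i)=0,\qquad Gc[k]\ge\eta_i, \tag{4}$$
$$(g_i-g_i^{max})(b_i-\xi_i)=0,\qquad \xi_i\ge b_i,\qquad g_i(b_i+\phi_i)=0 . \tag{5}$$

**Proposition 2** *At an equilibrium pair, (R) implies that (3)–(5) can be satisfied. If $g\ne0$, then (4) alone implies (R).*

**Proof.** Take $u=u(g)$, $\xi=b$ and $\phi=-b$, so that (3) and (5) hold. For large $\alpha$, the minimizers of $c[k]$ on $K_i$ are exactly the shortest paths of least residual. Under (R) they include all used paths, so (4) holds with $\eta_i=G\min_{k\in K_i}c[k]$.

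Conversely, let $G>0$, let $k\in K_i$ be used and let $j\in K_i$ be shortest. Then (4) gives $c[k]\le c[j]$. Since $s[k]=s[j]$, we get $r[k]\le r[j]$. □

The next inequality is the main step in the corrected theorem.

**Theorem 1** *If $(g^*,p^*)$ is a fixed point satisfying (R), then for all $g\in B$ near $g^*$,*
$$\Phi(g)\ge\Phi(g^*)+\tfrac12\|g-g^*\|^2 . \tag{6}$$
*In particular, $g^*$ is a strict local minimum of the MAP.*

**Proof.** Stars denote values at $(g^*,p^*)$. Let $\mu_i$ be the least value of $r^*[j]$ over the paths $j\in K_i$ that are shortest at $g^*$. By (R),
$$r^*\cdot v^*=\mu\cdot g^*,\qquad w^*=g^*-\hat g+\mu .$$
For $g$ near $g^*$, Lemma 1 shows that $v(g)$ is carried by these same paths, so $r^*\cdot v(g)\ge\mu\cdot g$. Expand the squares in (1) and drop the term $\frac12\|r(g)-r^*\|^2$:
$$\begin{aligned}\Phi(g)-\Phi(g^*)&\ge(g^*-\hat g)\cdot(g-g^*)+r^*\cdot(v(g)-v^*)+\tfrac12\|g-g^*\|^2\\&\ge w^*\cdot(g-g^*)+\tfrac12\|g-g^*\|^2 .\end{aligned}$$
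Since $\gamma^*=0$, we have $w^*\cdot(g-g^*)\ge0$. □

If $s$ is replaced by another cost function with the same value at $v^*$, the pair remains a fixed point and (R) is unaffected. The following converse shows that, at an interior fixed point, no weaker test based only on the current flows and link costs can guarantee local optimality.

**Theorem 2** *Let $(g^*,p^*)$ be a fixed point with $g^*$ in the interior of $B$. If (R) fails, there is a separable, continuous, strictly increasing cost $\tilde s$ with $\tilde s(v^*)=s(v^*)$ for which $g^*$ is not a local minimum.*

**Proof.** Some pair $i$ has a used path $k'$ and a shortest path $j$ with $r^*[k']>r^*[j]$. Put $\beta_k=g_i^*-\hat g_i+r^*[k]$. Then $\beta_{k'}>0$ or $\beta_j<0$. In the first case take $k=k'$ and $t<0$. Otherwise take $k=j$ and $t>0$. In both cases $t\beta_k<0$. For small $|t|$, the demand $g=g^*+te_i$ lies in $B$ and $v^*+t\delta_k\in\Omega(g)$.

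Fix $\varepsilon>0$ and define
$$\tilde s_a(x)=s_a(v^*)+\begin{cases}\varepsilon(x-v_a^*)^3,&a\in k,\\ \varepsilon(x-v_a^*),&a\notin k.\end{cases}$$
If $s(v^*)$ is positive, a small $\varepsilon$ keeps these costs positive. Let $\tilde f$ and $\tilde\Phi$ be the corresponding potential and objective, and let $v^*+\Delta$ be the new equilibrium flow at $g$.

Because $k$ is shortest at $g^*$,
$$s(v^*)\cdot\Delta\ge u^*\cdot(g-g^*)=s(v^*)\cdot t\delta_k .$$
Together with $\tilde f(v^*+\Delta)\le\tilde f(v^*+t\delta_k)$, this gives
$$\tfrac12\sum_{a\notin k}\Delta_a^2+\tfrac14\sum_{a\in k}\Delta_a^4\le\tfrac14\sum_{a\in k}t^4 .$$
Hence $\Delta-t\delta_k$ is $O(t^2)$ on the links outside $k$. This vector is a circulation, being the difference of two flows in $\Omega(g)$. Flow conservation at the successive nodes of the simple path $k$ shows that it is $O(t^2)$ on $k$ as well. Therefore
$$\tilde\Phi(g)-\tilde\Phi(g^*)=t\beta_k+O(t^2),$$
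which is negative for all small $t$ of the chosen sign. □

## 3 The Method

In our notation, the method of FC is as follows.

**The Algorithm**

**Step 1.** Choose an equilibrium pair $(g^1,p^1)$ and set $l=1$.

**Step 2.** Compute $w^l$ by (2). Let $x_i^l$ be $g_i^{max}$, $g_i^l$ or $0$ according as $w_i^l$ is negative, zero or positive. Put $d^l=x^l-g^l$.

**Step 3.** Stop if $d^l=0$. Otherwise put $g^{l+1}=g^l+\lambda^ld^l$, where $\lambda^l\in[0,1]$ satisfies
$$F(g^{l+1},p^l)-F(g^l,p^l)\le\tfrac12\lambda^l\,w^l\cdot d^l . \tag{7}$$

**Step 4.** Find $p^{l+1}$ with $(g^{l+1},p^{l+1})\in E$, increase $l$ by one and return to Step 2.

We have $\gamma^l=-w^l\cdot d^l=\sum_i|w_i^l||d_i^l|$, and $d_i^l=0$ whenever $w_i^l=0$. Thus the method stops exactly at the fixed points.

**Lemma 2** *Suppose $d^l\neq0$, and put $\kappa^l=\|d^l\|^2+\sum_{a\in\hat A}V_a(d^l,p^l)^2$. The admissible steps are*
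$$0\le\lambda^l\le\bar\lambda^l:=\min(1,\gamma^l/\kappa^l),$$
*and each of them satisfies*
$$F(g^{l+1},p^l)\le\Phi(g^l)-\tfrac12\|g^{l+1}-g^l\|^2 . \tag{8}$$

**Proof.** Omit the index $l$. The left side of (7) equals $-\lambda\gamma+\frac12\lambda^2\kappa$, so (7) is equivalent to $\lambda^2\kappa\le\lambda\gamma$. This gives the range of steps. The decrease is then at least $\frac12\lambda\gamma\ge\frac12\lambda^2\kappa\ge\frac12\|\lambda d\|^2$. □

Since zero steps are admissible, a convergence theorem needs some lower bound on the steps. We use
$$\lambda^l\ge\theta\bar\lambda^l\quad\text{for all } l,\text{ with a fixed }\theta\in(0,1]. \tag{9}$$

We can now prove the corrected form of FC Theorem 4.

**Theorem 3**

*(a) Suppose that the method stops at $(g^*,p^*)$. If (R) holds there, then (3)–(5) can be satisfied and $g^*$ is a strict local minimum. If (R) fails and $g^*\ne0$, then (3)–(5) cannot be satisfied.*

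*(b) Suppose that the method does not stop, that (9) holds, and that some cluster point $(g^*,p^*)$ of the iterates satisfies (R). Then $g^l$ converges to a strict local minimum, necessarily $g^*$, if and only if*
$$\Phi(g^l)\text{ converges}\quad\text{and}\quad g^{l+1}-g^l\to0 . \tag{10}$$
*In that case $v(g^l)\to v(g^*)$.*

*(c) Condition (10) holds on every infinite run in which Step 4 never increases $F$.*

**Proof.** Part (a) follows from Proposition 2 and Theorem 1.

In (b), continuity gives the necessity of (10) and the statement about flows. Assume (10). The vectors $w^l$ are bounded, and $\kappa^l\le C$ for some constant $C$. By (9),
$$\theta\min\big(\gamma^l,(\gamma^l)^2/C\big)\le\lambda^l\gamma^l=-w^l\cdot(g^{l+1}-g^l)\to0 .$$
Thus $\gamma^l\to0$, and $(g^*,p^*)$ is a fixed point. By Theorem 1, inequality (6) holds within some distance $\rho>0$ of $g^*$. Also $\Phi(g^l)\to\Phi(g^*)$, because $g^*$ is a cluster point.

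For all large $l$ we have $\Phi(g^l)-\Phi(g^*)\le\rho^2/8$ and $\|g^{l+1}-g^l\|\le\rho/2$. For these $l$, (6) gives
$$\|g^l-g^*\|\le\rho\ \Longrightarrow\ \|g^l-g^*\|\le\rho/2\ \Longrightarrow\ \|g^{l+1}-g^*\|\le\rho .$$
The iterates enter this ball infinitely often, so they eventually stay in it. Then (6) gives $g^l\to g^*$.

In (c), we have $\Phi(g^{l+1})\le F(g^{l+1},p^l)$. By (8), the nonnegative sequence $\Phi(g^l)$ is nonincreasing and $\sum_l\|g^{l+1}-g^l\|^2\le2\Phi(g^1)$. □

**Corollary 1** *Suppose that, for each O-D pair, all paths contain the same counted links. Under (9), assertions (A) and (B) hold, and the method stops at or converges to the unique global minimum.*

**Proof.** Here (R) holds everywhere and $F$ does not depend on $p$, so Theorem 3 applies. Moreover, $\Phi$ is a strictly convex quadratic. □

## 4 Two Numerical Examples

Both examples satisfy the assumptions of FC, and all computations are exact. The iterates have positive demand, and the proportions are unique and continuous in $g>0$. It therefore does not matter whether local minima are taken in $g$, in $(g,v)$ or in $(g,p)$.

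**Example 1.** One O-D pair is joined by two parallel links, of which only the second is counted. The data are
$$s_1=1+v_1,\qquad s_2=3+v_2,\qquad \hat g=3,\qquad \hat v_2=5,\qquad g^{max}=6 .$$

**Theorem 4** *Both assertions of FC Theorem 4 fail in Example 1. From $g^1=4$, the method stops at a point where (3)–(5) cannot be satisfied. From $g^1=3$, with any admissible steps, it runs forever and converges to a point that is not a local minimum.*

**Proof.** The equilibrium flow is $v_2(g)=\max(0,g/2-1)$. Hence
$$\Phi'(g)=g-3\ \ \text{on }[0,2),\qquad \Phi'(g)=\tfrac54g-6\ \ \text{on }(2,6].$$
The only local minimum is $g=24/5$.

For $2\le g\le6$, the proportion on the second link is $q=\frac12-\frac1g$, and
$$w=g-3+q\Big(\frac g2-6\Big)=\frac{(g-4)(5g-6)}{4g}.$$

At $g=4$ we have $w=0$, so the method stops. Both links are used and have cost $4$, while their residuals are $0$ and $-4$. Condition (4) would require $16\alpha=\eta=16\alpha-16$. This disproves (A).

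For any other $g\in[2,6]$, the direction $d$ points toward $4$, and $|d|>|g-4|$. Since $\gamma=-wd$ and $\kappa=(1+q^2)d^2$,
$$\frac{\gamma}{\kappa}\,d=-\frac{w}{1+q^2}=-m(g)(g-4),\qquad m(g)=1-\frac{2g+4}{5g^2-4g+4}.$$
Here $\frac12\le m(g)<1$, the lower bound being equivalent to $(5g+2)(g-2)\ge0$. It follows that $\bar\lambda=\gamma/\kappa<1$. Every admissible step therefore has the form
$$g^{l+1}-4=\big(1-\theta_l\,m(g^l)\big)(g^l-4),\qquad \theta_l=\lambda^l/\bar\lambda^l\in[0,1]. \tag{11}$$
From $g^1=3$, the iterates are nondecreasing and remain in $[3,4)$. The method never stops, and its limit lies in $[3,4]$, where $\Phi'\le-1$. This disproves (B). □

The example locates three gaps in the proof given by FC.

1. Their choice of $\eta$ ensures the inequality in (4), but not the complementarity equation.
2. They infer convergence to a local minimum from decreasing objective values. From $g^1=3$, positive steps decrease $\Phi$ strictly, yet the limit is not even stationary.
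3. Small steps need not decrease $\Phi$. From the global minimum $g^1=24/5$, every positive step increases it. Under (9), formula (11) carries these iterates to $4$.

On the run from $g^1=3$, Step 4 never increases $F$, because $q$ is nondecreasing and the counted flow stays below its count. Thus (10) holds, and (R) cannot be omitted from Theorem 3(b). The next example shows that (10) does not follow from the other hypotheses.

**Example 2.** One O-D pair has a direct link of cost $8v^2$ and a detour of eight links, each of cost $6+v$. Only the detour links are counted, and their counts are zero. Take $\hat g=6$, $g^{max}=8$ and $\lambda^l=\bar\lambda^l$. The iteration is given in Table 1.

| $g$ | flows (direct, detour) | path costs | $w$ | $d$ | $\gamma$ | $\kappa$ | $\bar\lambda$ | next $g$ |
|---|---|---|---|---|---|---|---|---|
| 2 | (2, 0) | (32, 48) | −4 | 6 | 24 | 36 | 2/3 | 6 |
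| 6 | (3, 3) | (72, 72) | 12 | −6 | 72 | 108 | 2/3 | 2 |

Table 1: A cycle of the method.

The steps satisfy (9), and (R) holds at the cluster point $g=2$, where the shortest path is unique. Nevertheless, the iterates do not converge.

## 5 Conclusion

The convergence theorem of FC is false as stated. The method can stop without satisfying its optimality conditions, converge to a nonstationary point, or cycle. Its conclusions for demands and link flows are recovered under (R), together with (9) and (10) for infinite runs, and the local minimum obtained is then strict.

Condition (R) is restrictive, and a true local minimum need not satisfy it: it fails at $g=24/5$ in Example 1. By Theorem 2, however, certifying an interior fixed point that violates (R) requires information on how the costs vary with the flows. Sensitivity analysis, as in Yang (1995) and Patriksson (2004), uses such information, whereas the stopping test of FC does not.
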